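# FedAX: The Minimax Cost of Never-Seen Clients in Federated Learning with Markovian Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), many enrolled clients may never respond during training, although their losses are part of the objective. This paper determines what those clients cost. We consider $N$ independent clients, each with its own unknown stationary availability process, whose mean number of inactive rounds is at most $\bar\tau$. The answer depends on a cycle length $k$ of the hidden Markov chains that drive availability. Reversible chains have $k=2$, and $k=\infty$ allows every stationary process. For smooth, $\mu$-strongly convex problems with heterogeneity $D$, the minimax excess loss after $T$ rounds is

$$\Theta_k\!\left(\frac{D\,\bar\tau}{\mu\,T\,\ell^{2/k}}\right),\qquad \ell=\min\{T,\ \log (N\bar\tau/T)\}.$$

With the other parameters fixed, this holds for all large $T$ and all $N\gtrsim T\log^6T$. In this regime the speedup in the number of clients is at most logarithmic, and it shrinks as availability becomes more cyclic. The rate is attained by *FedAX*, which knows $N$, $k$ and the problem constants, and gives each update a signed weight that depends only on its client's inactive rounds. The lower bound holds for all algorithms. For non-convex losses with bounded gradient dissimilarity and $N\ge T^8$, we prove a bound with the same availability term.

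## 1 Introduction

FL trains one model on the data of many clients under the coordination of a server [3]. The server cannot make a client respond, and clients that respond rarely may hold different data from the rest. A common remedy is to store each client's latest update and reuse it. MIFA [2] obtains a linear speedup in the number of clients this way, provided that every client answers in the first round.

FedAR, by Jiang, Zhou, Zhang and Chakraborty [1], drops the first-round requirement. It amplifies stored updates according to their number of inactive rounds and discards them beyond a cut-off. Its aim is a model that also serves unavailable clients. A client that has never responded, however, leaves nothing to amplify. Moreover, the $1/T^2$ term in the convex bound of [1] grows at least linearly in $N$, so the bound gives no speedup when clients outnumber rounds.

This leaves two questions. How well can a server do for the whole population when part of it is never observed? And is the number of inactive rounds the right basis for weighting? We answer both for availability that may be correlated over time. Our contributions are as follows.

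- **A minimax rate.** For strongly convex losses and large populations, $T$ rounds are worth $T\ell^{2/k}$ rounds of plain waiting (Corollary 1). We assume no mixing time, no minimum participation probability and no maximum delay.
- **An optimal weighting rule.** FedAX (*A*ge e*X*trapolation) attains this rate with weights that depend on inactive rounds alone (Theorem 1). The weights take both signs. Minimizing a nonnegatively reweighted objective, with weights computed from the availability record, gives no speedup (Proposition 1).
- **A lower bound for all algorithms.** We construct two availability laws of cycle length at most $k$ that hide different fractions of the population but look alike whenever a client is seen. No algorithm can beat the rate, even if responding clients upload their entire loss functions (Theorem 2).

## 2 Related Work

**Unavailable clients.** MIFA [2], FedVARP [4] and FedAR [1] reuse stored updates. FedAU [5] estimates aggregation weights from truncated participation intervals. FedSWE [6] multiplies an update by the time since its client last participated, and our rule (4) generalizes that device. The analyses in [5, 6] assume independent rounds, and both papers identify this as a limitation.

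Markovian participation is studied in [7, 8, 9]. A constant error floor under unrestricted participation is proved in [10]. Tyurin [11] gives tight time complexities for arbitrary computation dynamics, and his optimal method for heterogeneous data waits for every worker. We know of no earlier minimax rate for the error caused by never-seen clients under Markovian availability.

| | MIFA | FedAR | FedAU | FedAX |
|---|---|---|---|---|
| Full first round | required | no | no | no |
| Availability in the analysis | bounded inactivity | bounded inactivity | independent rounds | stationary, bounded mean inactivity |
| Weights | equal | nonnegative | positive | signed |
| Matching lower bound | noise term | none | none | error from unseen clients |

*Table 1. Comparison of FedAX with the closest methods.*

**Unseen species.** Signed weights that account for unobserved individuals go back to Good and Toulmin [12]. Under independent sampling they extend the effective sample size by a logarithmic factor [13, 14]. We borrow the general plan of Wu and Yang [14]: polynomial approximation for the upper bound and moment matching for the lower bound. Their argument uses Poisson counts and real rates, whereas ours must handle non-normal operators with complex spectra. The missing mass of a single Markov trajectory [15] is a different quantity.

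**Tools.** The angle $\pi/2-\pi/k$ below is due to Dmitriev and Dynkin [16]. Bounded cycle decompositions are known to imply a sector condition [17]. The growth of polynomial derivatives at a corner is due to Szegő [18]. We also use the Crouzeix–Palencia theorem [20].

## 3 Problem Setup

The server knows the list of $N$ enrolled clients and has $T$ rounds to minimize

$$f(w)=\frac1N\sum_{i=1}^Nf_i(w).$$

We write $f^*=\inf f$, start from $w_1=0$, and assume $f(0)-f^*\le\Delta$. Logarithms are natural. Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

### 3.1 Availability Model

Let $X_{i,t}=1$ if client $i$ is available in round $t\in\mathbb Z$, and $X_{i,t}=0$ otherwise. Its number of inactive rounds is

$$\tau(i,t)=\min\{j\ge0:X_{i,t-j}=1\}.$$

Unlike the counter in [1], this includes any absence before training began. Only $X_{i,1},\dots,X_{i,T}$ are observed. Neither the server nor the clients know the availability laws or their hidden states.

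**Assumption 1: Mean inactivity.** The processes $(X_{i,t})_t$ are stationary and mutually independent. The means $\tau_i=\mathbb E\,\tau(i,t)$ satisfy $\frac1N\sum_i\tau_i\le\bar\tau$.

**Assumption 2: Cycle length at most $k$.** Let $2\le k<\infty$. Each $X_{i,t}$ is a function of the current state of a stationary finite Markov chain $(P,\pi)$, which may depend on $i$. The flow $\pi(x)P(x,y)$ is a nonnegative combination of unit flows around directed cycles with at most $k$ vertices. For $k=\infty$ we assume only Assumption 1.

The case $k=2$ consists exactly of the reversible chains. It includes Bernoulli participation and all two-state on/off chains. Every chain with at most $k$ states satisfies Assumption 2, since a stationary flow decomposes into simple cycles. Larger $k$ allows routines that pass through several phases in a fixed order. The number of hidden states is not restricted, and a client's chain may be arbitrarily related to its loss.

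We set

$$U=\frac{N\bar\tau}{T},\qquad \ell=\min\{T,\log U\},\qquad T_k=T\,\ell^{2/k}.\tag{1}$$

By Markov's inequality, $U$ bounds the expected number of clients that are never seen. We call $T_k$ the *effective horizon*.

### 3.2 Motivation

Weighting schemes usually aim at a reweighted objective. Call an algorithm an *averaging rule* if it outputs the minimizer of $\sum_ia_if_i$, where $(a_i)$ is a probability vector that is computed from the availability record and vanishes on clients never seen.

**Proposition 1.** Let $12T/N\le\bar\tau\le T$. For every averaging rule there are Bernoulli clients satisfying Assumption 1, and scalar losses $f_i(w)=\frac\mu2(w-z_i)^2$ with $\frac1N\sum_i|\nabla f_i(w_*)|^2\le D$ at the minimizer $w_*$ of $f$, such that

$$\mathbb Ef(\hat w)-f^*\ge\frac{D\bar\tau}{432\,\mu T}.$$

This bound does not improve with $N$. Rarely seen clients must stand in for unseen ones, but amplifying them also amplifies frequent clients that happened to be seen rarely. Negative weights can cancel this second effect.

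## 4 FedAX Algorithm

FedAX has two components, *weight extrapolation* and *cohort splitting*. Its inputs include a degree $1\le m\le T/4$, a number of steps $1\le S\le T/2$, and a cohort size $1\le n_0\le N/S$. Put

$$r=\lfloor T/(4m)\rfloor,\qquad n=2rm,\qquad b=\lfloor T/(2S)\rfloor.$$

**Weight Extrapolation.** For finite $k$, let $\Pi$ be the convex hull of the $k$-th roots of unity, and let $F_j$ be its Faber polynomials (recalled in Appendix A). For $k=2$ these are twice the Chebyshev polynomials. Choose $j\in\{1,\dots,m\}$ to maximize $|F_j'(1)|$, and define

$$Q(y)=\frac{F_j(y)-F_j(1)}{(y-1)F_j'(1)},\qquad H(z)=\Big(Q(\tilde z^{\,r})\,\frac1r\sum_{l=0}^{r-1}\tilde z^{\,l}\Big)^2,\qquad \tilde z=1-\frac2{k^2}(1-z).\tag{2}$$

For $k=\infty$, take $H(z)=z^{n-1}$. In both cases $H(z)=\sum_{l<n}c_lz^l$ has real coefficients and $H(1)=1$. The weight function is

$$\psi(\tau)=\sum_{l\ge\tau}c_l.\tag{3}$$

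As in FedAR, $\psi(0)=1$, and $\psi$ vanishes beyond a cut-off. Here, however, $\psi$ is a signed combination of many cut-offs, which extrapolates to a cut-off longer than the training run.

**Lemma 1.** Under Assumptions 1 and 2, $|\psi|\le C\,6^{2m}$, and the weight error $\delta_i=1-\mathbb E\,\psi(\tau(i,t))$ satisfies

$$|\delta_i|\le C\min\Big\{1,\ \frac{\tau_i}{T\,m^{2/k}}\Big\}.$$

A client that returns after $\tau$ inactive rounds receives the accumulated weight

$$W(\tau)=\psi(0)+\dots+\psi(\tau).\tag{4}$$

This depends only on $\min\{\tau,n\}$, so the server can compute it after observing $n$ rounds.

**Cohort Splitting.** Large signed weights must cancel across clients. This can fail if the model depends on those same weights, so each step uses a fresh random cohort.

**Global Model Update.** Algorithm 1 gives the procedure.

> **Algorithm 1: FedAX**
>
> 1. Draw disjoint cohorts $\mathcal C_1,\dots,\mathcal C_S$ of size $n_0$ uniformly at random.
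> 2. Record availability in every round. Make no update in rounds $1,\dots,n$.
> 3. For $s=1,\dots,S$, let $I_s$ be the next $b$ rounds.
>    - In each round $t\in I_s$, each available client $i\in\mathcal C_s$ returns the mean $G_i[t]$ of $K$ stochastic gradients at $w_s$.
>    - Set $\displaystyle g_s=\frac{N-(s-1)n_0}{N\,n_0\,b}\sum_{i\in\mathcal C_s}\sum_{t\in I_s}X_{i,t}\,W(\tau(i,t-1))\,G_i[t]$.
>    - Set $w_{s+1}=w_s-g_s/L$.
> 4. Return $w_{S+1}$.

## 5 Theoretical Analysis of FedAX

### 5.1 Convex Loss Function

**Assumption 3: Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4: Variance bound.** Stochastic gradients are unbiased and have variance at most $\sigma^2$. They use fresh samples that are independent of availability.

**Assumption 5: Strong convexity and heterogeneity.** The function $f$ is $\mu$-strongly convex with minimizer $w_*$, and $\frac1N\sum_i\|\nabla f_i(w_*)\|^2\le D$. We write $\kappa=L/\mu$.

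**Theorem 1.** Suppose Assumptions 1–5 hold. Set $n_0=\lfloor N/(6\kappa S)\rfloor$ and

$$\varepsilon=\frac{\bar\tau}{T\,m^{2/k}},\qquad v=\frac{\kappa S^3\,6^{4m}}{N}.$$

If $\kappa\varepsilon\le c$ and $\kappa^2v\le c$, then FedAX satisfies

$$\mathbb Ef(w_{S+1})-f^*\le\Delta e^{-S/(2\kappa)}+\frac C\mu\Big[D\varepsilon+\Big(D+\frac{\sigma^2}K\Big)v\Big].$$

In the lower bound, an *algorithm* is any randomized function of the availability record and of the entire losses of the clients seen at least once. This covers arbitrary local computation, memory and communication.

**Theorem 2.** Let $2\le k\le\infty$, $T\ge2$, $N\ge C$ and $U\ge C$. For every algorithm there is an instance satisfying Assumptions 1–5, with $\sigma=0$ and scalar losses $f_i(w)=\frac\mu2(w-z_i)^2$, on which

$$\mathbb Ef(\hat w)-f^*\ge c\,\frac D\mu\min\Big\{1,\frac{\bar\tau}{T_k}\Big\}.$$

The instance has $f(0)-f^*\le\frac D\mu\min\{1,\bar\tau/T_k\}$.

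**Corollary 1 (minimax rate).** Let $2\le k\le\infty$, $\Delta\ge D/\mu>0$ and $S=\lceil2\kappa\log(\mu\Delta T_k/(D\bar\tau))\rceil$. Suppose that

$$T\ge4S,\qquad T_k\ge C\kappa\bar\tau,\qquad U\ge C(\kappa S)^6\Big(1+\frac{\sigma^2}{KD}\Big)^2.\tag{5}$$

Then, over the instances satisfying Assumptions 1–5,

$$c\,\frac{D\bar\tau}{\mu T\ell^{2/k}}\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \big(\mathbb Ef(\hat w)-f^*\big)\ \le\ C\,\frac{D\bar\tau}{\mu T\ell^{2/k}}.$$

FedAX attains the upper bound with $m=\lceil\ell/30\rceil$.

**Remark 1.** Fix all parameters except $N$ and $T$. Since $T_k\le T^2$, we have $S=O(\log T)$. Hence (5) holds for all large $T$ and all $N\gtrsim T\log^6T$. Table 2 lists the rates. Its last column needs an exponentially large population, and shows the most that additional clients can ever achieve.

| Availability | $\log U\le T$ | $\log U\ge T$ |
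|---|---|---|
| Reversible | $1/(T\log U)$ | $T^{-2}$ |
| Cycle length at most $k$ | $1/(T\log^{2/k}U)$ | $T^{-1-2/k}$ |
| Any stationary process | $1/T$ | $T^{-1}$ |

*Table 2. Order of the minimax excess loss under (5), in units of $D\bar\tau/\mu$.*

**Remark 2.** On the instances of Theorem 2, one round of full participation would reveal $w_*$ exactly. The first-round assumption of MIFA therefore removes the whole difficulty. Without it, and under (5), heterogeneity enters the leading term and a linear speedup is impossible. On the other hand, Corollary 1 supports FedAR's choice of statistic: no use of the full participation history improves on the number of inactive rounds by more than a constant factor.

### 5.2 Non-Convex Loss Function

**Assumption 6: Gradient dissimilarity.** There are $\alpha\ge1$ and $\beta>0$ such that $\frac1N\sum_i\|\nabla f_i(w)\|^2\le\alpha\|\nabla f(w)\|^2+\beta$ for all $w$.

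**Theorem 3.** Suppose Assumptions 1–4 and 6 hold, with $N\ge T^8$, $\bar\tau\ge1$ and $T_k\ge C\alpha\bar\tau$. Set $S=\lfloor T/2\rfloor$, $m=\lceil\ell/150\rceil$ and $n_0=\lceil\sqrt{NS}\rceil$. Then FedAX satisfies

$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(w_s)\|^2\le C\Big(\frac{L\Delta}T+\frac{\beta\bar\tau}{T_k}+\frac{\sigma^2}{KT^2}\Big).$$

If also $L\Delta\ge\beta\bar\tau/T_k$, then every algorithm has $\mathbb E\|\nabla f(\hat w)\|^2\ge c\beta\bar\tau/T_k$ on some such instance.

**Remark 3.** The first term is the rate of gradient descent with full participation, and it carries no factor $\bar\tau$. We claim optimality only for the second term.

All proofs are in the Appendix.

## 6 Conclusion

For large populations of independent stationary clients, we determined the minimax cost of never-seen clients in strongly convex FL. It is set by the effective horizon $T\ell^{2/k}$, and signed weights based on inactive rounds attain it.

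The results are theoretical. The constants are not optimized, and we make no claim about gains at practical population sizes. The hard chains have short cycles but may have many states, so the rate for chains with a fixed number of states remains open. Dependence between clients and non-stationary availability are also left for future work.

## Appendix A. Proof of Lemma 1

If $k=\infty$, then $\psi(\tau)=\mathbf 1\{\tau<n\}$ and $n\ge T/4$, so the lemma is Markov's inequality. For finite $k$, put

$$a=1+\tfrac2k,\qquad\theta=\tfrac\pi2-\tfrac\pi k,\qquad\omega=e^{2\pi\mathrm i/k},\qquad\Sigma=\{x\in\mathbb C:|\arg x|\le\theta\}\cup\{0\}.$$

**Lemma 2.** Let $q_0\ge0$, $x\in q_0+\Sigma$ and $|x|\le4/k^2$. Then $x=q+h(1-\omega')$ for some $\omega'\in\{\omega,\bar\omega\}$, $q\ge q_0$ and $h\ge0$ with $q+h\le1$. In particular, $1-x\in\Pi$.

*Proof.* The numbers $1-\omega$ and $1-\bar\omega$ span the boundary rays of $\Sigma$. This gives the representation, with $h=0$ for real $x$. Since $\sin(\pi/k)\ge2/k$,

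$$4/k^2\ge\operatorname{Re}x=q+2h\sin^2(\pi/k)\ge4(q+h)/k^2.$$

Finally, $1-x=(1-q-h)+h\omega'$ is a convex combination of $1$, $\omega'$ and $0$. ∎

**Lemma 3.** On $\Pi$ we have $|Q(y)|\le C$ and $|1-y|\,|Q(y)|\le Cm^{-a}$.

*Proof.* The Schwarz–Christoffel map $\Psi$ from $\{|w|>1\}$ onto $\mathbb C\setminus\Pi$ satisfies $\Psi(1)=1$ and $\Psi'(w)=\gamma(1-w^{-k})^{2/k}$ for some $\gamma>0$. The Faber polynomial $F_j$ has degree $j$ and is defined by

$$\log\frac{\Psi(w)-y}{\gamma w}=-\sum_{j\ge1}\frac{F_j(y)}{j}w^{-j}.$$

Differentiating in $y$ gives

$$\frac1{\Psi(w)-y}=\sum_{j\ge1}\frac{F_j'(y)}{j}w^{-j}\qquad(y\in\Pi,\ |w|>1).\tag{6}$$

The Faber polynomials of a compact convex set are bounded by $2$ on that set [19].

*An upper bound on derivatives.* Let $|w|=1+1/j$. Then $|\Psi'(w)|\ge cj^{-2/k}$. Koebe's quarter theorem on the disc of radius $1/j$ about $w$ gives $\operatorname{dist}(\Psi(w),\Pi)\ge cj^{-a}$. The maximum principle for $w^{-j}F_j(\Psi(w))$ gives $|F_j|\le2e$ on the curve $\Psi(\{|w|=1+1/j\})$, and hence inside it. By Cauchy's estimate,

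$$|F_j'|\le Cj^a\quad\text{on }\Pi.\tag{7}$$

*A lower bound at the vertex.* Take $y=1$ and $w=e^{\lambda/m}$ in (6), with $0<\lambda\le m$. Integrating $\Psi'$ gives $0<\Psi(w)-1\le C(\lambda/m)^a$, so the sum in (6) is at least $c(m/\lambda)^a$. By (7), the terms with $j>m$ contribute at most

$$Ce^{-\lambda/2}\sum_{j\ge1}j^{a-1}e^{-\lambda j/(2m)}\le Ce^{-\lambda/2}(m/\lambda)^a.$$

Fix $\lambda=\lambda(k)$ so large that this is at most half of the lower bound.

For $m\ge\lambda$, some $j\le m$ then has $|F_j'(1)|/j\ge cm^{a-1}$. By (7), this $j$ is at least $cm$. Hence $\max_{j\le m}|F_j'(1)|\ge cm^a$. For $m<\lambda$ the same bound follows from $F_1'=1/\gamma$.

The second claim now follows from $|F_j|\le2$. The first follows by integrating (7) along the segment from $1$ to $y$. ∎

**Size of the weights.** Since $|Q|\le C$ on $[0,1]$, Bernstein's ellipse inequality gives $|Q|\le C(3+2\sqrt2)^m$ on the unit circle. The absolute values of its at most $m$ coefficients therefore sum to at most $C6^m$. This norm is submultiplicative and equals $1$ for $\tilde z$. Thus $|\psi|\le\sum_l|c_l|\le C6^{2m}$.

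**Decay of $H$.** Let $\Omega=\{z:1-z\in\Sigma,\ |1-z|\le2\}$ and $R=rm^a\ge Tm^{2/k}/8$. For $z\in\Omega$, Lemma 2 gives $\tilde z\in\Pi$. The set $\Pi$ is the convex hull of a multiplicative group, so it is closed under products, and $\tilde z^{\,r}\in\Pi$. Also,

$$(1-z)\sum_{l<r}\tilde z^{\,l}=\frac{k^2}2(1-\tilde z^{\,r}).$$

Lemma 3 now shows that the polynomial

$$E(z)=(1+R(1-z))^2H(z)$$

satisfies $|E|\le C$ on $\Omega$.

**The numerical range.** Fix a client and discard the states with $\pi(x)=0$. Write $\langle g,g'\rangle=\sum_x\pi(x)\overline{g(x)}g'(x)$. Then

$$\langle g,(I-P)g\rangle=\sum_{x,y}\pi(x)P(x,y)\,\overline{g(x)}\,(g(x)-g(y)).$$

Decompose the flow into cycles. By the discrete Fourier transform, a cycle of length $l\le k$ contributes a nonnegative combination of the numbers $1-e^{2\pi\mathrm ij/l}$, all of which lie in $\Sigma$. So $\langle g,(I-P)g\rangle\in\Sigma$. Since $P$ is a contraction, its numerical range lies in $\Omega$.

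Let $A$ be the submatrix of $P$ on the unavailable states. (If there are none, $\delta_i=0$.) Its numerical range also lies in $\Omega$. The Crouzeix–Palencia theorem [20] states that $\|p(A)\|\le(1+\sqrt2)\sup|p|$ for every polynomial $p$, with the supremum taken over the numerical range of $A$. Hence $\|E(A)\|\le C$.

**The weight error.** Stationarity gives $\mathbb P(\tau(i,t)>l)=\langle\mathbf 1,A^l\mathbf 1\rangle$. Put $\mathcal L=I-A$. Since $\tau_i<\infty$ and $A$ has nonnegative entries, the series $\sum_lA^l$ converges, and

$$\tau_i=\langle\mathbf 1,\mathcal L^{-1}\mathbf 1\rangle,\qquad\delta_i=\sum_lc_l\,\mathbb P(\tau(i,t)>l)=\langle\mathbf 1,H(A)\mathbf 1\rangle.$$

With $V=(I+R\mathcal L)^{-1}$ we have $H(A)=VE(A)V$. Therefore

$$|\delta_i|\le C\,\|V^*\mathbf 1\|\,\|V\mathbf 1\|.\tag{8}$$

We finish with a standard resolvent estimate. For real vectors write $\mathcal E(x)=\langle x,\mathcal Lx\rangle\ge0$. The sector condition for $x+\mathrm iy$, and the inequality $\mathcal E(x-y)\ge0$, give

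$$|\langle x,\mathcal Ly\rangle-\langle y,\mathcal Lx\rangle|\le\tan\theta\,(\mathcal E(x)+\mathcal E(y)),\qquad\langle x,\mathcal Ly\rangle+\langle y,\mathcal Lx\rangle\le\mathcal E(x)+\mathcal E(y).$$

Add these, and rescale $x$ and $y$ by reciprocal factors, to obtain

$$\langle x,\mathcal Ly\rangle\le R\,\mathcal E(x)+\frac{(1+\tan\theta)^2}{4R}\mathcal E(y).$$

Take $x=V\mathbf 1$ and $y=\mathcal L^{-1}\mathbf 1$. Then $\mathcal E(y)=\tau_i$ and

$$\langle x,\mathcal Ly\rangle=\langle x,\mathbf 1\rangle=\|x\|^2+R\,\mathcal E(x).$$

Hence $\|x\|^2\le C\tau_i/R$. Also $\|x\|^2\le\langle x,\mathbf 1\rangle\le\|x\|$, so $\|x\|\le1$. The same argument applied to $\mathcal L^*$ bounds $V^*\mathbf 1$. Substituting in (8) proves Lemma 1. ∎

## Appendix B. Proofs of the Upper Bounds

Let $\mathcal P_s=\mathcal C_1\cup\dots\cup\mathcal C_{s-1}$. Let $\mathcal F_s$ be generated by these cohorts and by their members' availability and samples. Then $w_s$ is $\mathcal F_s$-measurable. Write $\Gamma(w)=\frac1N\sum_i\|\nabla f_i(w)\|^2$ and $e_s=g_s-\nabla f(w_s)$, and put

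$$d_s=\frac1N\sum_{i\notin\mathcal P_s}\delta_i\nabla f_i(w_s)+\frac1N\sum_{i\in\mathcal P_s}\nabla f_i(w_s).$$

**Lemma 4.** We have

$$\mathbb E[\|e_s\|^2\mid\mathcal F_s]\le\|d_s\|^2+\frac{C\,6^{4m}S^2}{n_0}\Big(\Gamma(w_s)+\frac{\sigma^2}K\Big).$$

*Proof.* Condition on $\mathcal F_s$. For $i\notin\mathcal P_s$, let

$$Y_i=\frac1b\sum_{t\in I_s}X_{i,t}W(\tau(i,t-1))G_i[t]$$

be what client $i$ would contribute if it were selected. These vectors are independent of one another and of $\mathcal C_s$. The availability of each such client still has its original law. By stationarity,

$$\mathbb P(X_{i,t}=1,\ \tau(i,t-1)\ge j)=\mathbb P(\tau(i,t-1)\ge j)-\mathbb P(\tau(i,t)\ge j+1)=\mathbb P(\tau(i,t)=j).$$

Multiplying by $\psi(j)$ and summing gives $\mathbb E[X_{i,t}W(\tau(i,t-1))]=1-\delta_i$. Thus $\mathbb EY_i=(1-\delta_i)\nabla f_i(w_s)$, and $\mathbb Ee_s=-d_s$.

Next, $|W(\tau)|\le C6^{2m}\min\{\tau+1,n\}$. The first available round of $I_s$ contributes at most $n$ to the sum of these minima, and the later ones contribute at most $b$ in total. Since $n/b\le2S$,

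$$\frac1b\sum_{t\in I_s}X_{i,t}|W(\tau(i,t-1))|\le C6^{2m}S.$$

Hence $\mathbb E\|Y_i\|^2\le C6^{4m}S^2(\|\nabla f_i(w_s)\|^2+\sigma^2/K)$.

Split the variance of $g_s$ by conditioning on $\mathcal C_s$, and use the variance bound for sampling without replacement. The variance is then at most $\frac1{Nn_0}\sum_{i\notin\mathcal P_s}\mathbb E\|Y_i\|^2$. ∎

We use two further facts. With $\varepsilon=\bar\tau/(Tm^{2/k})$, Lemma 1 gives

$$\frac1N\sum_i|\delta_i|\le C\varepsilon,\qquad\frac1N\sum_i\delta_i^2\le C\varepsilon.\tag{9}$$

Smoothness gives

$$f(w_{s+1})\le f(w_s)-\frac{\|\nabla f(w_s)\|^2}{2L}+\frac{\|e_s\|^2}{2L}.\tag{10}$$

**Proof of Theorem 1.** The condition on $v$ implies $N\ge6\kappa S$, so $n_0\ge N/(12\kappa S)$. Also $|\mathcal P_s|/N\le1/(6\kappa)$. Smoothness and strong convexity give

$$\|\nabla f_i(w)-\nabla f_i(w_*)\|\le\kappa\|\nabla f(w)\|,\qquad\Gamma(w)\le2D+2\kappa^2\|\nabla f(w)\|^2.$$

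By (9) and the Cauchy–Schwarz inequality,

$$\|d_s\|\le\sqrt{C\varepsilon D}+\Big\|\frac1N\sum_{i\in\mathcal P_s}\nabla f_i(w_*)\Big\|+\Big(C\kappa\varepsilon+\frac16\Big)\|\nabla f(w_s)\|.$$

The set $\mathcal P_s$ is uniformly random, and the vectors $\nabla f_i(w_*)$ sum to zero. The middle term therefore has second moment at most $D/N\le Dv$. When $\kappa\varepsilon$ and $\kappa^2v$ are small enough, Lemma 4 yields

$$\mathbb E\|e_s\|^2\le\tfrac12\mathbb E\|\nabla f(w_s)\|^2+\Xi,\qquad\Xi=C\big[D\varepsilon+(D+\sigma^2/K)v\big].$$

Insert this in (10) and use $\|\nabla f\|^2\ge2\mu(f-f^*)$:

$$\mathbb Ef(w_{s+1})-f^*\le\Big(1-\frac1{2\kappa}\Big)(\mathbb Ef(w_s)-f^*)+\frac\Xi{2L}.$$

Iterating gives the bound $\Delta e^{-S/(2\kappa)}+\Xi/\mu$. ∎

**Upper bound in Corollary 1.** Since $T\ge4$, the choice $m=\lceil\ell/30\rceil$ satisfies $m\le T/4$. It also gives $\varepsilon\le C\bar\tau/T_k$ and $6^{4m}\le6^4U^{1/4}$. By (1),

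$$\frac1N=\frac{\bar\tau}{T_k}\cdot\frac{\ell^{2/k}}U\le\frac{\bar\tau}{T_k}\cdot\frac{\log U}U.\tag{11}$$

Therefore $v\le C\kappa S^3U^{-1/2}\bar\tau/T_k$. The last condition in (5) gives

$$\kappa^2\Big(1+\frac{\sigma^2}{KD}\Big)v\le\frac{C\bar\tau}{T_k}.$$

The middle condition in (5) now implies both hypotheses of Theorem 1. Finally, $\Delta e^{-S/(2\kappa)}\le D\bar\tau/(\mu T_k)$ by the choice of $S$. ∎

**Upper bound in Theorem 3.** The hypotheses give $C\bar\tau\le T_k\le T^2$. So $T$ is large, $m\le T/4$, and $U\le NT\le N^{9/8}$. Hence $6^{4m}\le CN^{1/16}$, and

$$\frac{n_0S}N+\frac{6^{4m}S^2}{n_0}\le\frac{CN^{1/16}T^{3/2}}{\sqrt N}\le\frac C{T^2}\le\frac{C\bar\tau}{T_k}.$$

In particular, $n_0S\le N$. By (9) and Cauchy–Schwarz, $\|d_s\|^2\le(C\varepsilon+n_0S/N)\Gamma(w_s)$. Lemma 4, Assumption 6 and the condition $T_k\ge C\alpha\bar\tau$ then give

$$\mathbb E\|e_s\|^2\le\tfrac12\mathbb E\|\nabla f(w_s)\|^2+C\Big(\frac{\beta\bar\tau}{T_k}+\frac{\sigma^2}{KT^2}\Big).$$

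Summing (10) over $s$ proves the bound. ∎

## Appendix C. Proofs of the Lower Bounds

A client that never returns has return rate zero. We first imitate that rate by a signed mixture of complex rates in the sector $\Sigma$. We then realize the complex rates by Markov chains with short cycles. In Lemmas 5 and 6, $k$ is finite.

**Lemma 5.** Let $m\ge2$ and $\lambda>0$. There are $q_0\in[\lambda m^{-a},\lambda]$ and a complex measure $\nu$ on $\{x\in q_0+\Sigma:|x|\le5\lambda\}$ such that

$$\int p\,d\nu=p(0)\ \text{ for every polynomial $p$ of degree at most }m+2,\qquad\int\frac{|x|^2}{q_0^2}\,d|\nu|\le C.$$

In particular, $\nu$ has total variation at most $C$.

*Proof.* For $0<|s|\le1$, let $\xi(s)=-(1-s)^a/s$. Put

$$s_0=1-1/m,\qquad q_0=-\lambda\xi(s_0)=\lambda m^{-a}/s_0,\qquad x(s)=q_0+\lambda\xi(s).$$

For $s=e^{\mathrm i\varphi}$ with $0<\varphi<2\pi$, we have $\arg\xi(s)=(\pi-\varphi)(1-a/2)\in[-\theta,\theta]$ and $|\xi(s)|\le4$. So $x(s)$ lies in the required set.

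Let $\nu$ be the image under $s\mapsto x(s)$ of the following measure on the unit circle:

$$\Big(\frac s{s_0}\Big)^{m+2}\Big(\frac{1-s_0^2}{1-s_0s}\Big)^5\frac{ds}{2\pi\mathrm i\,(s-s_0)}.$$

The function $s^{m+2}p(x(s))$ is analytic in the unit disc and continuous on its closure. Cauchy's formula gives $\int p\,d\nu=p(x(s_0))=p(0)$.

On the circle, put $y=m|s-s_0|=m|1-s_0s|\ge1$. Then $|1-s|\le2y/m$, so $|x(s)|/q_0\le1+(2y)^a\le5y^2$. The first two factors of the measure have moduli at most $16$ and $(2/y)^5$. Therefore

$$\int\frac{|x|^2}{q_0^2}\,d|\nu|\le\frac Cm\int_0^{2\pi}\frac{d\varphi}{2\pi|e^{\mathrm i\varphi}-s_0|^2}=\frac C{m(1-s_0^2)}\le C.$$

The last claim holds because $|x|\ge q_0$ on the support of $\nu$. ∎

Our chains have a single available state, the *hub*. Disjoint sets of unavailable states, called *petals*, are attached to it. There are two kinds.

- A *simple petal* is one state, which returns to the hub with probability $q$ in each round and otherwise stays.
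- A *ring petal* has states $1,\dots,k$. The current state is left with probability $p$ in each round. State $j<k$ leads to $j+1$. State $k$ leads to the hub with probability $\eta$ and to state $1$ otherwise. The petal is entered only at state $k-d+1$, for one fixed $d\in\{1,\dots,k-1\}$.

Every simple cycle in such a chain has at most $k$ vertices, so the chain satisfies Assumption 2. The number $Z\ge1$ of rounds spent in a petal during one visit is its *duration*.

**Lemma 6.** Let $q_0>0$, $x\in q_0+\Sigma$ and $|x|\le4/k^2$. Then $|1-x|\le1-q_0$. Moreover, there are petals with durations $Z_0,\dots,Z_{k-1}$ and complex numbers $\alpha_0,\dots,\alpha_{k-1}$ such that

$$x(1-x)^{j-1}=\sum_{d=0}^{k-1}\alpha_d\,\mathbb P(Z_d\ge j)\qquad\text{for all }j\ge1,$$

$$\sum_d|\alpha_d|\le\frac{2k|x|^2}{q_0},\qquad\mathbb EZ_d\le\frac k{q_0},\qquad\mathbb EZ_d^2\le\frac{2k^2}{q_0^2}.$$

*Proof.* Write $x=q+h(1-\omega')$ as in Lemma 2. Then $|1-x|\le1-q\le1-q_0$. Put $p=q+h$, $\rho=h/p$ and $\eta=1-\rho^k$, so that $p\eta\ge q$.

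Let $Z_0$ be the duration of the simple petal with parameter $q$. For $1\le d\le k-1$, let $Z_d$ be the duration of the ring petal with parameters $(p,\eta,d)$.

A holding time in the ring has generating function $y=pz/(1-(1-p)z)$. So for $d\ge1$, $Z_d$ has generating function $\phi_d=\eta y^d/(1-\rho^ky^k)$. Define $\phi_k$ by the same formula. If $\vartheta^k=\rho^k$, then

$$\frac z{1-(1-p+p\vartheta)z}=\frac1p\cdot\frac y{1-\vartheta y}=\frac1{p\eta}\sum_{d=1}^k\vartheta^{d-1}\phi_d.$$

Apply this with $\vartheta=\rho\omega'$, and subtract $\overline{\omega'}$ times the identity for $\vartheta=\rho$. The term $d=k$, which would need a cycle of length $k+1$, cancels. We are left with

$$\frac z{1-(1-x)z}=\frac{\overline{\omega'}}q\,\mathbb Ez^{Z_0}+\frac1{p\eta}\sum_{d=1}^{k-1}\rho^{d-1}\big(\omega'^{\,d-1}-\overline{\omega'}\big)\,\mathbb Ez^{Z_d}.$$

Sum the coefficients of $z^j,z^{j+1},\dots$ and multiply by $x^2$. This gives the identity and the bound on $\sum_d|\alpha_d|$.

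For the moments, note that a visit to a ring consists of at most $kG$ holding times, where $G$ is geometric with parameter $\eta$ and independent of them. So $Z_d$ is dominated by a sum of $k$ geometric variables, each with parameter $p\eta\ge q_0$. The variable $Z_0$ is geometric with parameter $q\ge q_0$. Both moment bounds follow. ∎

**Lemma 7.** Let $2\le k\le\infty$ and $2\le m\le T$. There are stationary availability laws $\mathbb P_\pm$ of cycle length at most $k$, and numbers $M_\pm\in[1,C]$ with $M_+-M_-=1$, with the following properties. Both laws have mean inactivity at most $CTm^{2/k}$, and

$$\sum_{o\in\{0,1\}^T,\ o\ne0}\big|M_+\mathbb P_+(o)-M_-\mathbb P_-(o)\big|\le Cm^22^{-m}.\tag{12}$$

The sum is zero if $m=T$.

*Proof.* For $k=\infty$, let the client appear once every $2T$ rounds under $\mathbb P_+$ and once every $T$ rounds under $\mathbb P_-$, with a uniformly random phase. With $M_+=2$ and $M_-=1$, the sum is zero.

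*Construction for finite $k$.* Apply Lemma 5 with $\lambda=m/(10k^2T)$. Then $q_0\ge c/(Tm^{2/k})$, and $|x|\le m/(2k^2T)\le4/k^2$ on the support of $\nu$.

Integrate the identity of Lemma 6 against $\nu$ and take real parts. This produces a signed measure on petals with total variation at most $Cq_0$. Let $\mathcal J_\pm$ be its positive and negative parts, and put $u_\pm(j)=\int\mathbb P(Z\ge j)\,d\mathcal J_\pm$ for $j\ge1$. Then

$$u_+(j)-u_-(j)=\operatorname{Re}\int x(1-x)^{j-1}d\nu.\tag{13}$$

Summing (13) over $j$, and using the moment bounds of Lemma 6, gives

$$\sum_{j\ge1}\big(u_+(j)-u_-(j)\big)=1,\qquad\sum_{j\ge1}u_\pm(j)\le C,\qquad\sum_{j\ge1}j\,u_\pm(j)\le\frac C{q_0}.\tag{14}$$

Richter's theorem [21] states that the integrals of finitely many integrable functions against a finite positive measure are reproduced by some finitely supported positive measure. We may therefore take $\mathcal J_\pm$ to be finitely supported, while keeping their total masses, (14), and (13) for $j\le T$.

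Let $J$ be $1$ plus the larger of the two total masses, so that $1\le J\le C$. Set $u_\pm(0)=J$ and $M_\pm=\sum_{j\ge0}u_\pm(j)$. Then $M_\pm\in[1,C]$ and $M_+-M_-=1$.

From the hub, the chain enters each petal with probability equal to its $\mathcal J_\pm$-mass divided by $J$. Otherwise it stays at the hub. Let $\mathbb P_\pm$ be the stationary law of the visits to the hub. This is a renewal process whose gaps $Y$ satisfy $\mathbb P_\pm(Y>j)=u_\pm(j)/J$ and $\mathbb E_\pm Y=M_\pm/J$. Consequently,

$$\mathbb P_\pm(\tau=j)=\mathbb P_\pm(\text{the first appearance is in round }j+1)=u_\pm(j)/M_\pm.\tag{15}$$

By (14), the mean inactivity is at most $C/q_0\le CTm^{2/k}$.

*Comparison of the records.* Write $u=u_+-u_-$. Then $u(0)=0$ by construction, and $u(1)=0$ by Lemma 5. For $1\le j<T$,

$$u(j)-u(j+1)=\operatorname{Re}\int x^2(1-x)^{j-1}d\nu.$$

Expand the integrand in powers of $x$. By Lemma 5, the terms of degree at most $m+2$ integrate to zero. Since $|x|\le m/(8T)$,

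$$|u(j)-u(j+1)|\le\zeta:=C\,\frac{m^2}{T^2}\sum_{l>m}\binom Tl\Big(\frac m{8T}\Big)^l.$$

The bound $\binom Tl\le(eT/l)^l$ gives $\zeta\le Cm^22^{-m}/T^2$. If $m=T$, then $\zeta=0$.

It follows that $|u(j)|\le T\zeta$ for $j\le T$, and that the two laws of $\min\{Y,T\}$ are within $T\zeta$ in total variation. After the first appearance, the record is determined by at most $T$ independent copies of this truncated gap. Its two conditional laws are thus within $T^2\zeta$. By (15), the sum in (12) is at most

$$\sum_{j<T}|u(j)|+2T^2\zeta\sum_{j<T}u_-(j)\le CT^2\zeta.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 7 with $m=\min\{T,\lceil3\log U\rceil\}$. Since $m\le4\ell$, both laws have mean inactivity at most $C_1T_k$, for some $C_1=C_1(k)\ge1$. Put

$$\Lambda=M_++M_-,\qquad N'=\min\Big\{N,\Big\lfloor\frac{N\bar\tau}{C_1T_k}\Big\rfloor\Big\},\qquad z=\frac1\mu\sqrt{\frac{DN}{N'}}.$$

We have $N'\le U$ and $N\bar\tau/T_k\ge U/\log U$. For large $N$ and $U$, it follows that $N'\ge16\Lambda^2$ and $N'/N\ge c\min\{1,\bar\tau/T_k\}$.

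*A random instance.* Draw a uniform sign $\chi$. Independently, give each client $i\le N'$ a type $\varsigma_i=\pm1$ with probability $M_\pm/\Lambda$. This client has availability law $\mathbb P_{\varsigma_i}$ and optimum $z_i=\chi\varsigma_iz$. All other clients are always available and have $z_i=0$.

Every realization satisfies Assumptions 1–5. Indeed, the average inactivity is at most $N'C_1T_k/N\le\bar\tau$, and the heterogeneity is at most $\mu^2z^2N'/N=D$.

Write $\bar s=\frac1{N'}\sum_{i\le N'}\chi\varsigma_i$. Then $w_*=zN'\bar s/N$ and $f(0)-f^*\le DN'/(2\mu N)$, which is the claimed initial gap. If we write the output as $\hat w=zN'\hat s/N$, then

$$f(\hat w)-f^*=\frac{DN'}{2\mu N}(\hat s-\bar s)^2.\tag{16}$$

*The sign $\chi$ is hidden.* A client $i\le N'$ reveals either nothing, or a nonzero record $o$ together with the sign $s=\chi\varsigma_i$. The first event has the same probability for both values of $\chi$. Given $\chi$, the pair $(o,s)$ has probability $M_{\chi s}\mathbb P_{\chi s}(o)/\Lambda$.

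The clients are independent given $\chi$. By (12), the laws of all observations under $\chi=1$ and $\chi=-1$ coincide if $m=T$. Otherwise they are within total variation $CUm^22^{-m}\le Cm^2/U$. For large $U$, this is at most $1/4$.

The inequality $\frac12[(\hat s-1/\Lambda)^2+(\hat s+1/\Lambda)^2]\ge\Lambda^{-2}$ now gives

$$\mathbb E(\hat s-\chi/\Lambda)^2\ge\frac3{4\Lambda^2}.$$

Since $\mathbb E\varsigma_i=1/\Lambda$, we also have $\mathbb E(\bar s-\chi/\Lambda)^2\le1/N'\le1/(16\Lambda^2)$. The triangle inequality in $L^2$ yields $\mathbb E(\hat s-\bar s)^2\ge1/(3\Lambda^2)$.

By (16), the expected excess loss is at least $DN'/(6\Lambda^2\mu N)$ on average over the instances. The same bound therefore holds on one of them. ∎

**Lower bound in Corollary 1.** Conditions (5) and (11) make both $U$ and $N\ge U/\log U$ large, so Theorem 2 applies. Its instance has initial gap at most $D/\mu\le\Delta$. ∎

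**Lower bound in Theorem 3.** The hypotheses make $N$ and $U$ large. Apply Theorem 2 with $\mu=L$ and $D=\beta$. Its quadratics satisfy $\Gamma(w)\le|\nabla f(w)|^2+\beta$ and $|\nabla f|^2=2L(f-f^*)$. Their initial gap is at most $\beta\bar\tau/(LT_k)\le\Delta$. ∎

**Proof of Proposition 1.** Let $N'=\lfloor N\bar\tau/(12T)\rfloor\ge N\bar\tau/(24T)$ and $z=\mu^{-1}\sqrt{DN/N'}$. For each $i\le N'$, an independent fair coin makes the client *fast*, with participation probability $1/(2T)$, or *slow*, with probability $1/(12T)$. All other clients are always available and have $z_i=0$. Assumption 1 holds for every outcome of the coins.

Put $\bar a=\mathbb E\sum_{i\le N'}a_i$, which does not depend on the losses. We consider two choices of losses, both with heterogeneity at most $D$.

First let $z_i=z$ for all $i\le N'$. Then $\mathbb E(\hat w-w_*)=z(\bar a-N'/N)$.

Next let $z_i=z$ for fast clients and $z_i=-z$ for slow ones, so that $\mathbb Ew_*=0$. Every nonzero record is at least $6(1-\frac1{2T})^T\ge3$ times as likely for a fast client as for a slow one. Hence $\mathbb E[z_i\mid\text{record}]\ge z/2$ whenever client $i\le N'$ is seen. Since $a_i\ge0$, we get $\mathbb E(\hat w-w_*)\ge z\bar a/2$.

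One of the two biases has magnitude at least $zN'/(3N)$. By Jensen's inequality, the corresponding expected excess loss is at least $DN'/(18\mu N)\ge D\bar\tau/(432\mu T)$. The same bound holds for some outcome of the coins. ∎

## References

1. C. Jiang, H. Zhou, X. Zhang, S. Chakraborty. FedAR: Addressing client unavailability in federated learning with local update approximation and rectification. arXiv:2407.19103, 2024.
2. X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
3. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
4. D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.
5. S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.
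6. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.
7. M. Ribero, H. Vikalo, G. de Veciana. Federated learning under intermittent client availability and time-varying communication constraints. IEEE J. Sel. Top. Signal Process., 2023.
8. A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, E. Leonardi. Federated learning under heterogeneous and correlated client availability. INFOCOM, 2023.
9. Z. Sun et al. Debiasing federated learning with correlated client participation. ICLR, 2025.
10. H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. ICML, 2022.
11. A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.
12. I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika, 1956.
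13. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.
14. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.
15. A. Pananjady, V. Muthukumar, A. Thangaraj. Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence. arXiv:2404.05819, 2024.
16. N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat., 1946.
17. P. Mathieu. Carne–Varopoulos bounds for centered random walks. Ann. Probab., 2006.
18. G. Szegő. Über einen Satz von A. Markoff. Math. Z., 1925.
19. T. Kövari, Ch. Pommerenke. On Faber polynomials and Faber expansions. Math. Z., 1967.
20. M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl., 2017.
21. H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Blätter der DGVFM, 1957.
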